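\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\llbracket d \rrbracket}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Information inequalities and a computational threshold\\
for the factorization of multivariate Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

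\begin{document}
\maketitle

\begin{abstract}
This paper determines all the information inequalities satisfied by the coordinate projections of a multivariate Markov chain, and studies when the closest factorization of such a chain can be found efficiently. In every dimension, the possible entropy rates of the projections form an explicit polyhedral cone. Any proposed Han--Shearer type inequality can therefore be proved or refuted by maximum flow computations, in contrast to the case of random variables, where no finite list of inequalities suffices. Submodularity, asserted by Choi, Wang and Wolfer for all stationary chains, is not among the valid inequalities: in dimension at least three it holds for every chain with a given positive stationary distribution if and only if that distribution is a product. We then prove a dichotomy for chains whose stationary distribution is a bounded-degree Ising model. If the susceptibility is bounded under all conditionings, the distance to factorizability of \emph{every} such chain is within a dimension-free factor of a submodular function, and it can be minimized up to that factor with $\mathcal{O}(d^3)$ entropy evaluations. If the susceptibility is unbounded, approximation within any constant factor is NP-hard, even for reversible chains whose entropies are easy to compute. For ferromagnets, the transition occurs exactly at the uniqueness threshold on bounded-degree graphs, and exactly at the critical temperature on lattices.
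\end{abstract}

\noindent\textbf{Key words.} Markov chains, entropy rate, information inequalities, Shearer's lemma, submodularity, secret sharing, Ising model, entropy factorization, computational phase transition

\smallskip
\noindent\textbf{MSC codes.} 60J10, 68Q17, 82B20, 94A15, 94A17

\section{Introduction}

Let $Z=(Z^1,\ldots,Z^d)$ be a random vector taking finitely many values. We write $\dd:=\{1,\ldots,d\}$, $Z^{(S)}:=(Z^i)_{i\in S}$ and $Z^{(-S)}:=(Z^i)_{i\notin S}$. The Shannon entropy $h(S)=H(Z^{(S)})$ is submodular, that is,
\begin{equation}\label{eq:submod}
h(S)+h(T)\ge h(S\cup T)+h(S\cap T),\qquad S,T\subseteq\dd .
\end{equation}
This has two well-known consequences. It implies the inequalities of Han and Shearer \cite{MT10}. It also makes it easy to split $Z$ into two groups that are as close to independent as possible, since Queyranne's algorithm \cite{Q98} minimizes $I(Z^{(S)};Z^{(-S)})$ with $\mathcal{O}(d^3)$ entropy evaluations. However, \eqref{eq:submod} is far from a description of all entropy functions. For $d\ge4$ there are further inequalities \cite{ZY98}, no finite list of them suffices \cite{M07}, and a complete description is a long-standing open problem.

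Choi, Wang and Wolfer \cite{CWW} developed a counterpart of this theory for Markov chains. Let $P$ be a transition matrix on a finite space $\X=\X^{(1)}\times\cdots\times\X^{(d)}$ with stationary distribution $\pi$, and let $(X,Y)$ be two consecutive states of the stationary chain. The keep-$S$-in projection $P^{(S)}$ is the conditional law of $Y^{(S)}$ given $X^{(S)}$, and its entropy rate is
\[
H(P^{(S)})=H(Y^{(S)}\mid X^{(S)}).
\]
It is shown in \cite{CWW} that, among the chains that factorize over a partition $(S_k)_{k=1}^n$ of $\dd$, the closest to $P$ in Kullback--Leibler (KL) divergence is $\otimes_kP^{(S_k)}$. The resulting distance to factorizability is
\begin{equation}\label{eq:distance}
D(P\,\|\otimes_{k=1}^nP^{(S_k)}):=\E\ln\frac{P(X,Y)}{\prod_kP^{(S_k)}(X^{(S_k)},Y^{(S_k)})}
=\sum_{k=1}^nH(P^{(S_k)})-H(P).
\end{equation}
The partition into singletons gives the distance to independence $\II(P)$. Two questions are basic to this theory. Which inequalities do these quantities satisfy? And when can we find the partition over which $P$ comes closest to factorizing, without trying exponentially many?

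On the first question, \cite{CWW} gives Han--Shearer type inequalities for product $\pi$. In addition, \cite[Section 2.6]{CWW} asserts that $H(P^{(S)})$ and $D(P\|P^{(S)}\otimes P^{(-S)})$ are submodular in $S$ for every $\pi$. That would settle the second question for bipartitions, and submodular optimization of these quantities is pursued in \cite{LC25}. As we shall see, the assertion fails unless $\pi$ is a product, and both questions have answers quite different from those for random variables.

Our first main result, Theorem \ref{thm:cone}, answers the first question completely. A set function is of the form $S\mapsto H(P^{(S)})$ if and only if it can be written as
\[
\sum_{i\in S}\xi_i(S),\qquad\text{where each $\xi_i$ is non-negative and non-increasing in $S$.}
\]
These functions form a polyhedral cone. It follows that the validity of any linear inequality between entropy rates, distances to independence and distances to factorizability is decided by $d$ maximum flow computations (Corollary \ref{cor:ineq}). No additional inequality holds for reversible single-site dynamics of binary spins.

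Our second main result, Theorem \ref{thm:dichotomy}, answers the second question for Ising targets of bounded degree. The answer depends on $\pi$ alone. Suppose that the covariance matrices of $\pi$ and of its conditional distributions have bounded norm. Then the closest factorization of any $\pi$-stationary chain, however non-local, can be found up to a constant factor in polynomial time. If instead the covariance matrices are unbounded over the family of targets, then no constant factor is achievable unless $\mathrm{P}=\mathrm{NP}$. For the ferromagnet at inverse temperature $\beta$ on graphs of maximum degree $\Delta$, the tractable regime is exactly
\[
(\Delta-1)\tanh\beta<1 .
\]
Like Queyranne's algorithm, ours takes conditional entropies as its input, and we do not address their estimation from data. The hardness result grants the algorithm the same input.

The quantity \eqref{eq:distance} also appears as stochastic interaction in the work of Ay \cite{A15}, and its minimizer is called a minimum information partition in neuroscience. In that literature, Kitazono, Kanai and Oizumi \cite{KKO18} noted that stochastic interaction is not submodular, and found empirically that Queyranne's algorithm nevertheless performs well. We are not aware of an earlier approximation guarantee for dependent $\pi$ that is uniform in the dimension. The cone in Theorem \ref{thm:cone} is known in cooperative game theory. Up to signs and additive terms, it consists of the games with a population monotonic allocation scheme. Its generators were found by Sprumont \cite{S90} and its dual was studied by Norde and Reijnierse \cite{NR02}. What is new here is its identification with Markov chains, for which we use secret sharing \cite{ISN87,BL88}. The tractable half of Theorem \ref{thm:dichotomy} uses the block factorization of entropy introduced by Caputo and Parisi \cite{CP21} and extended in \cite{BCCPSV22}. A computational transition at a uniqueness threshold, with phases of gadgets serving as bits, was first established by Sly \cite{Sly10} for approximate counting. The hardness in the present paper does not come from counting, since all relevant entropies of the hard instances are computable in polynomial time.

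We first give a small example that contains the mechanism behind both theorems.

\subsection{Motivating example: a shared bit}\label{subsec:example}

Take $\X=\{-1,+1\}^3$. Under $\pi$, let $X^1=X^2$ be a fair spin and let $X^3$ be an independent fair spin. Let $P$ move from $(x^1,x^2,x^3)$ to $(x^1,x^2,x^1x^3)$. This chain is $\pi$-reversible. We have $H(P^{(\{3\})})=\ln2$, while every other projection is deterministic. Hence \eqref{eq:submod} fails for $S=\{1,3\}$ and $T=\{2,3\}$. Likewise, detaching coordinate $1$ alone or coordinate $2$ alone costs nothing in \eqref{eq:distance}, whereas detaching both costs $\ln 2$. By continuity, these violations persist when the law of $(X,Y)$ is mixed with a small amount of the uniform law, which makes all entries of $\pi$ and $P$ positive.

The argument in \cite[Section 2.6]{CWW} in effect identifies the projection of $P^{(T)}\otimes P^{(\{i\})}$ onto $S\cup\{i\}$, for $S\subseteq T$, with $P^{(S)}\otimes P^{(\{i\})}$. This is correct for product $\pi$, but here it fails for $S=\{3\}$, $T=\{1,3\}$ and $i=2$. The obstruction is a bit that can be read from two disjoint sets of coordinates. In an Ising model with large susceptibility, the sign of the magnetization is approximately such a bit.

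\subsection{Organization of the paper}

Section \ref{subsec:cone} characterizes the entropy rates of projections, and Section \ref{subsec:ineq} derives all the linear inequalities between them. Section \ref{subsec:product} identifies the stationary distributions for which submodularity holds. Section \ref{sec:search} concerns the search for the closest factorization. We state the dichotomy in Section \ref{subsec:dichotomy}, prove its two halves in Sections \ref{subsec:easy} and \ref{subsec:hard}, and locate the threshold for ferromagnets in Section \ref{subsec:ferro}.

\section{Entropy profiles and information inequalities of Markov chains}\label{sec:profiles}

All state spaces are finite and all logarithms are natural. By a \emph{chain} we mean a transition matrix $P$ on a product space $\X$ together with a stationary distribution $\pi$. It is determined, on the support of $\pi$, by its edge measure $(\pi\boxtimes P)(x,y):=\pi(x)P(x,y)$, which is the law of $(X,Y)$. Reversible chains correspond to symmetric edge measures. We allow $\pi$ to have zeros unless stated otherwise.

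\begin{definition}[Entropy profile]
The entropy profile of a chain is the function
\[
h_P(S):=H(P^{(S)})=H(Y^{(S)}\mid X^{(S)}),\qquad S\subseteq\dd .
\]
Since $h_P(\emptyset)=0$, we regard it as a vector in $\mathbb{R}^{2^d-1}$.
\end{definition}

On a fixed state space, the profile is a uniformly continuous function of the edge measure. Profiles can also be added. Given two chains with $d$ coordinates each, we run them independently and let the $i$th coordinate of the new chain be the pair of their $i$th coordinates. The profile of the new chain is the sum of the two profiles, and reversibility is preserved.

\subsection{The cone of entropy profiles}\label{subsec:cone}

\begin{definition}[Ideals and the cone $\cK_d$]\label{def:cone}
Let $\cK_d$ be the set of functions of the form $h(S)=\sum_{i\in S}\xi_i(S)$, where
\[
\xi_i(S)\ge\xi_i(T)\ge0\qquad\text{whenever } i\in S\subseteq T\subseteq\dd .
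\]
An $i$-ideal is a non-empty family $\cD$ of subsets of $\dd$, all containing $i$, such that $i\in S\subseteq T\in\cD$ implies $S\in\cD$. An ideal is an $i$-ideal for some $i$.
\end{definition}

The non-empty level sets $\{S\ni i:\xi_i(S)>t\}$ are $i$-ideals. Therefore $\cK_d$ is the convex cone generated by the finitely many indicator functions $\one_\cD$ of ideals, as in \cite{S90}. In particular, it is closed and polyhedral. It has non-empty interior, since the choice $\xi_i(S)=1/|S|$ satisfies all the constraints with $S\ne T$ strictly and is positive.

\begin{theorem}[Characterization of entropy profiles]\label{thm:cone}
Let $d\in\mathbb{N}$.
\begin{enumerate}
\item\label{it:nec} (Necessity) The profile of every chain belongs to $\cK_d$.
\item\label{it:suff} (Sufficiency) Every element of $\cK_d$ is the profile of a reversible chain.
\item\label{it:pos} (Positive chains) Every interior point of $\cK_d$ is the profile of a reversible chain for which all entries of $\pi$ and $P$ are positive.
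\item\label{it:bin} (Binary spins) Consider the ergodic reversible chains on $\{0,1\}^d$ that change at most one coordinate per step. The closed convex cone generated by their profiles is $\cK_d$.
\end{enumerate}
\end{theorem}

\begin{remark}
Every non-decreasing submodular $h$ with $h(\emptyset)=0$ lies in $\cK_d$, as we see by taking $\xi_i(S)=h(S\cap\llbracket i\rrbracket)-h(S\cap\llbracket i-1\rrbracket)$. Thus even the submodular functions that violate the inequality of \cite{ZY98}, and so are not entropy functions of random vectors, are profiles of reversible chains.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:cone}]
We begin with item \eqref{it:nec}. The chain rule gives $h_P(S)=\sum_{i\in S}\xi_i(S)$ with
\[
\xi_i(S)=H\big(Y^i\mid X^{(S)},Y^{(S\cap\llbracket i-1\rrbracket)}\big).
\]
This is non-negative. Enlarging $S$ enlarges the conditioning, so it is non-increasing in $S$.

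We turn to item \eqref{it:suff}. As profiles can be added, it suffices to realize $t\one_\cD$ for an $i$-ideal $\cD$ and $t\ge0$. Choose $k$ large and a random element $R$ of $\mathbb{Z}_2^k$ with $H(R)=t$. For each $T\ni i$ with $T\notin\cD$, draw $(R_{T,j})_{j\in T}$ uniformly subject to
\[
\sum_{j\in T}R_{T,j}=R,
\]
independently over $T$ given $R$. Coordinate $j$ of the state stores all the shares $R_{T,j}$. Coordinate $i$ stores in addition an independent uniform $Z\in\mathbb{Z}_2^k$. This defines $\pi$. A step of the chain keeps all the shares and replaces $Z$ by $Z+R$. If $\dd\notin\cD$, then $R$ is a function of the shares, and the step is a $\pi$-preserving involution. If $\dd\in\cD$, then there are no shares, and we draw $R$ afresh at each step. In both cases the chain is reversible.

Let $A\ni i$. If $A\notin\cD$, then $X^{(A)}$ determines $R$. If $A\in\cD$, then $A$ contains none of the sets $T$ above, so it misses a share from each of them and $X^{(A)}$ is independent of $R$. Since only coordinate $i$ moves, we obtain
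\begin{equation}\label{eq:ray}
H(Y^{(S)}\mid X^{(A)})=t\,\one_{\{i\in S\}}\one_{\{A\in\cD\}},\qquad S\subseteq A\subseteq\dd .
\end{equation}
The case $S=A$ shows that the profile is $t\one_\cD$.

For item \eqref{it:pos}, let $h$ lie in the interior of a full-dimensional simplex $\Sigma\subseteq\cK_d$. Write each vertex of $\Sigma$ as a non-negative combination of the $\one_\cD$, and interpolate the coefficients affinely over $\Sigma$. In the construction above, use one large $k$ throughout, and let the law of $R$ be a mixture of a point mass and the uniform law. The entropy of this mixture is continuous and strictly increasing in the weight of the uniform law. We obtain a continuous map $u\mapsto E_u$ from $\Sigma$ to symmetric edge measures on a fixed space, where $E_u$ has profile $u$.

Let $\psi_\varepsilon(u)$ be the profile of $(1-\varepsilon)E_u+\varepsilon\,\mathcal{U}(\X\times\X)$, where $\mathcal{U}$ denotes the uniform law. Then $\psi_\varepsilon$ is continuous, and it converges uniformly to the identity as $\varepsilon\to0$. For small $\varepsilon>0$, the map $u\mapsto h+u-\psi_\varepsilon(u)$ therefore sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point $u$, for which $\psi_\varepsilon(u)=h$.

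It remains to prove item \eqref{it:bin}. It suffices to approximate each $\one_\cD$ by multiples of profiles of reversible single-site chains on $\{0,1\}^d$. Indeed, ergodicity can then be obtained by mixing the edge measure with a small amount of that of the lazy random walk on the hypercube. Let $\cD$ be an $i$-ideal. If $\dd\in\cD$, we resample coordinate $i$ under the uniform law, which gives the profile $(\ln 2)\one_\cD$.

Suppose that $\dd\notin\cD$, and identify $\{0,1\}^d$ with the subsets of $\dd$. Let $\pi$ give mass $\varepsilon$ to each of $a=\dd$ and $b=\dd\setminus\{i\}$, and spread the remaining mass uniformly over $\cD$. Let $P$ exchange $a$ and $b$ and fix all other states. If $i\notin S$, then $h_P(S)=0$. If $i\in S$, then no other state in the support agrees with $b$ on $S$, and those that agree with $a$ on $S$ are the sets $T\in\cD$ containing $S$. Let $q$ be their total mass. If $S\notin\cD$, then $q=0$ and $h_P(S)=0$. If $S\in\cD$, then $q\ge(1-2\varepsilon)/|\cD|$, and
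\[
h_P(S)=\varepsilon\ln\frac{q+\varepsilon}{\varepsilon}+q\ln\frac{q+\varepsilon}{q}
=\varepsilon\ln\frac1\varepsilon+\mathcal{O}(\varepsilon).
\]
Hence $h_P/(\varepsilon\ln(1/\varepsilon))\to\one_\cD$ as $\varepsilon\to0$.
\end{proof}

\subsection{The complete list of Han--Shearer type inequalities}\label{subsec:ineq}

By \eqref{eq:distance}, a linear inequality between entropy rates, distances to independence and distances to factorizability of projections of $P$ can be put in the form
\begin{equation}\label{eq:linear}
\sum_{T\ne\emptyset}a_T\,H(P^{(T)})\le\sum_{S\ne\emptyset}b_S\,H(P^{(S)}),\qquad a_T,b_S\ge0 .
\end{equation}

\begin{corollary}[All linear inequalities]\label{cor:ineq}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Inequality \eqref{eq:linear} holds for all chains.
\item It holds for all ergodic reversible single-site chains on $\{0,1\}^d$.
\item Every ideal $\cD$ satisfies $\sum_{T\in\cD}a_T\le\sum_{S\in\cD}b_S$.
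\item For each $i\in\dd$ there are numbers $w_i(S,T)\ge0$, indexed by $i\in S\subseteq T$, such that
\[
\sum_Sw_i(S,T)=a_T\ \text{ for all }T\ni i,\qquad\sum_Tw_i(S,T)\le b_S\ \text{ for all }S\ni i .
\]
\end{enumerate}
In particular, the validity of \eqref{eq:linear} with rational coefficients can be decided in time polynomial in $d$ and in the length of the list of its non-zero terms.
\end{corollary}

\begin{proof}
Condition (iii) says that \eqref{eq:linear} holds on the generators of $\cK_d$, so the first three conditions are equivalent by Theorem \ref{thm:cone}. For fixed $i$, condition (iv) is a flow problem on a bipartite graph whose vertices are the non-zero terms containing $i$. By the max-flow min-cut theorem, it is feasible if and only if $\sum_{T\in\mathcal{T}}a_T\le\sum_{S\in\cD}b_S$ for every non-empty family $\mathcal{T}$ of sets containing $i$, where $\cD$ is the $i$-ideal generated by $\mathcal{T}$. Since $\mathcal{T}\subseteq\cD$, the strongest of these conditions have $\mathcal{T}=\cD$, and this is (iii).
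\end{proof}

\begin{corollary}[Distance to independence]\label{cor:indep}
A function $v$ is of the form $v(S)=\II(P^{(S)})$ if and only if $v(S)=\sum_{i\in S}\rho_i(S)$, where each $\rho_i$ is non-decreasing and $\rho_i(\{i\})=0$. In particular, if each coordinate belongs to at most $r$ of the sets $S_1,\ldots,S_n$, then for every stationary distribution, product or not,
\[
\sum_{k=1}^n\II(P^{(S_k)})\le r\,\II(P).
\]
\end{corollary}

\begin{proof}
We have $\II(P^{(S)})=\sum_{i\in S}h_P(\{i\})-h_P(S)$. Apply Theorem \ref{thm:cone}, with $\rho_i=\xi_i(\{i\})-\xi_i$ in one direction and $\xi_i=\rho_i(\dd)-\rho_i$ in the other. The inequality follows from $0\le\rho_i(S_k)\le\rho_i(\dd)$.
\end{proof}

\begin{remark}[An inequality beyond Shearer's lemma]
Condition (iv) shows that every chain satisfies
\[
H(P^{(\{1,2,3\})})+H(P^{(\{2,3,4\})})\le H(P^{(\{1,2\})})+H(P^{(\{2,3\})})+H(P^{(\{3,4\})}),
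\]
whose game-theoretic form appears in \cite{NR02}. The function $h(S)=\max\{|S\cap\{1,3\}|,|S\cap\{2,4\}|\}$ violates it. Yet, as a maximum of non-negative additive functions, $h$ satisfies Shearer's inequality $r\,h(T)\le\sum_kh(S_k)$ whenever the $S_k$ cover $T$ at least $r$ times.
\end{remark}

\subsection{Submodularity and product stationary distributions}\label{subsec:product}

In Markov chain Monte Carlo the target $\pi$ is prescribed. The next result shows that the failure of submodularity in Section \ref{subsec:example} occurs for every target that is not a product.

\begin{theorem}[Submodularity characterizes product targets]\label{thm:product}
Let $d\ge3$, let $|\X^{(i)}|\ge2$ for all $i$, and let $\pi$ be positive. If $\pi$ is a product, then $h_P$ is submodular for every $\pi$-stationary $P$. Otherwise, there is a $\pi$-reversible $P$ with positive entries such that $h_P$ is not submodular, and hence $S\mapsto\II(P^{(S)})$ is not supermodular.
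\end{theorem}

\begin{remark}
Restricting to product $\pi$ brings back the classical open problem. In that case $\II(P^{(S)})$ is the multi-information of the pairs $(X^i,Y^i)$, $i\in S$. Conversely, a random walk on $(\mathbb{Z}_2^k)^d$ with increment $Z$ has uniform stationary distribution and profile $H(Z^{(S)})$. So the functions $\II(P^{(\cdot)})$ arising from product targets are exactly the multi-information functions of random vectors.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:product}]
We have $h_P(S)=H(X^{(S)},Y^{(S)})-H(X^{(S)})$. The first term is submodular, and the second is additive in $S$ when $\pi$ is a product.

Suppose that $\pi$ is not a product. Then there are $i\ne j$ such that $X^i$ and $X^j$ are dependent given $X^{(U)}$, where $U=\dd\setminus\{i,j\}$. Otherwise all mixed differences of $\ln\pi$ would vanish, and $\ln\pi$ would be a sum of functions of one coordinate. Write $\pi_S(z):=\PP(X^{(S)}=z^{(S)})$ and
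\[
\iota(z):=\ln\frac{\pi(z)\,\pi_U(z)}{\pi_{U\cup\{i\}}(z)\,\pi_{U\cup\{j\}}(z)} .
\]
The conditional mean of $\iota(X)$ given $X^{(U)}=u$ equals $I(X^i;X^j\mid X^{(U)}=u)$. It is non-negative for all $u$ and positive for some $u$. As $u$ has at least two possible values, there are states $a,b$ with $a^{(U)}\ne b^{(U)}$, $\iota(a)>0$ and $\iota(b)\ge0$.

For small $t>0$, let $P(a,b)=t/\pi(a)$ and $P(b,a)=t/\pi(b)$, and let the chain stay put otherwise. This chain is $\pi$-reversible. For every $S\supseteq U$ we have $a^{(S)}\ne b^{(S)}$, and so
\[
h_P(S)=\sum_{z\in\{a,b\}}t\Big(1+\ln\frac{\pi_S(z)}{t}\Big)+\mathcal{O}(t^2).
\]
It follows that
\[
h_P(U\cup\{i\})+h_P(U\cup\{j\})-h_P(U)-h_P(\dd)=-t\big(\iota(a)+\iota(b)\big)+\mathcal{O}(t^2),
\]
which is negative for small $t$. It remains negative for $(1-\varepsilon)P+\varepsilon\Pi$ with $\varepsilon$ small, where $\Pi$ is the matrix all of whose rows equal $\pi$.
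\end{proof}

\section{Applications to the search for the closest factorizable chain}\label{sec:search}

In this section we study the minimization of the distance to factorizability over bipartitions. Let
\[
\D_P(S):=h_P(S)+h_P(\dd\setminus S)-h_P(\dd),\qquad
\D^*(P):=\min_{\emptyset\ne S\subsetneq\dd}\D_P(S).
\]
By \eqref{eq:distance}, $\D_P(S)=D(P\|P^{(S)}\otimes P^{(-S)})\ge0$. Since $P$ has exponentially many entries, an algorithm accesses it through \emph{entropy queries}. A query is a pair $S\subseteq A\subseteq\dd$, and the answer is $H(Y^{(S)}\mid X^{(A)})$ to a requested number of binary digits. The case $S=A$ returns $H(P^{(S)})$.

Without an assumption on $\pi$, the construction of Section \ref{subsec:cone} rules out any substantial improvement on exhaustive search.

\begin{proposition}[Arbitrary targets]\label{prop:oracle}
Let $d\ge4$ be even. There is a family of reversible chains with $\D^*(P)=0$ that has the following property. For any randomized algorithm that accesses the chain only through $N$ entropy queries, there is a chain in the family on which it finds a bipartition with $\D_P(S)<1$ with probability at most $2(N+1)/\binom{d}{d/2}$.
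\end{proposition}

\begin{proof}
For $|T|=d/2$, let $\mathcal{E}_T$ consist of all sets of size at most $d/2$ other than $T$ and $\dd\setminus T$. For each $i$, its members containing $i$ form an $i$-ideal. Adding the corresponding chains in \eqref{eq:ray} with $t=1$, we obtain a chain with
\[
H(Y^{(S)}\mid X^{(A)})=|S|\,\one_{\{A\in\mathcal{E}_T\}},\qquad S\subseteq A .
\]
Then $\D_P(T)=0$, and every other bipartition has $\D_P\ge1$. Draw $T$ uniformly, and run the algorithm on the answers $|S|\one_{\{|A|\le d/2\}}$, which do not depend on $T$. With probability at least $1-2(N+1)/\binom{d}{d/2}$, neither a queried set $A$ nor the output is $T$ or $\dd\setminus T$. On this event the answers are the true ones and the algorithm fails.
\end{proof}

\subsection{A dichotomy for Ising targets}\label{subsec:dichotomy}

An Ising measure on a graph $(\dd,E)$ is a distribution on $\{-1,+1\}^d$ of the form
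\[
\pi(x)\propto\exp\Big(\sum_{\{i,j\}\in E}J_{ij}x^ix^j+\sum_{i=1}^d\theta_ix^i\Big).
\]
Its susceptibility $\lambda(\pi)$ is the largest eigenvalue of its covariance matrix. We write $\chi(\pi)$ for the largest susceptibility among $\pi$ and the measures obtained from it by conditioning on the values of some spins.

\begin{definition}[Bounded families and approximation algorithms]
A bounded family is a set $\cF$ of Ising measures, of varying dimensions, whose graphs have degree at most $\Delta$ and whose parameters have absolute value at most $J_0$, for some constants $\Delta$ and $J_0$. We require that $\cF$ be closed under tensor products and contain the law of a fair spin.

A $K$-approximation algorithm for $\cF$ receives the graph of some $\pi\in\cF$ and a tolerance $\delta\in(0,1)$, and makes entropy queries about a $\pi$-stationary $P$. In time polynomial in $d$ and $\ln(1/\delta)$, it returns $\emptyset\ne S\subsetneq\dd$ with
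\[
\D_P(S)\le K\,\D^*(P)+\delta .
\]
\end{definition}

In statements about NP-hardness, we assume that the parameters of each member of $\cF$ are real numbers computable in polynomial time.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\cF$ be a bounded family.
\begin{enumerate}
\item\label{it:easy} (Bounded susceptibility) Suppose that $\chi_0:=\sup_{\pi\in\cF}\chi(\pi)<\infty$. There is $K=K(\Delta,J_0,\chi_0)$ such that for every $\pi\in\cF$ and every $\pi$-stationary $P$, some submodular function $g$ with $g(\emptyset)=0$ satisfies
\begin{equation}\label{eq:compare}
\sum_{k=1}^ng(S_k)-g(\dd)\le D(P\,\|\otimes_{k=1}^nP^{(S_k)})\le K\Big(\sum_{k=1}^ng(S_k)-g(\dd)\Big)
\end{equation}
for all partitions $(S_k)_{k=1}^n$ of $\dd$. Moreover, $\cF$ has a deterministic $K$-approximation algorithm that makes $\mathcal{O}((\Delta+1)d^3)$ queries.

\item\label{it:hard} (Unbounded susceptibility) Suppose that $\sup_{\pi\in\cF}\lambda(\pi)=\infty$. Then no constant $K$ has the property \eqref{eq:compare}. Moreover, unless $\mathrm{P}=\mathrm{NP}$, the family $\cF$ has no deterministic $K$-approximation algorithm for any $K$, even if $P$ is required to be reversible with positive entries.
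\end{enumerate}
\end{theorem}

\begin{remark}[Relation to mixing]
If $\cF$ is closed under conditioning, then exactly one of the two cases occurs. We show in Section \ref{subsec:ferro} that the same is true for ferromagnets without external field. The condition $\chi_0<\infty$ is a form of spectral independence \cite{ALO20}. It implies that the random-scan Gibbs samplers of $\pi$ and of its conditional distributions have relaxation times linear in the number of free spins \cite{CLV21}. The converse follows by testing the Poincar\'e inequality on linear functions. For such families, therefore, the closest factorizations of \emph{all} samplers can be approximated precisely when the Gibbs sampler relaxes at the optimal rate.
\end{remark}

\subsection{A submodular surrogate under bounded susceptibility}\label{subsec:easy}

We use two published results. The first is Queyranne's theorem \cite{Q98}: a submodular function $G$ with $G(S)=G(\dd\setminus S)$ can be minimized over $\emptyset\ne S\subsetneq\dd$ in polynomial time with $\mathcal{O}(d^3)$ evaluations.

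To state the second, let $\Ent_\nu\varphi:=\nu(\varphi\ln\varphi)-\nu(\varphi)\ln\nu(\varphi)$. Let $\Ent_U\varphi$ be the same functional for the conditional law of the spins in $U$ given all the others. An Ising measure is $s$-spectrally independent if, under every conditioning, the correlation matrix of the free spins has largest eigenvalue at most $1+s$. The following is a special case of the general block factorization theorem of Blanca, Caputo, Chen, Parisi, \v{S}tefankovi\v{c} and Vigoda.

\begin{theorem}[Block factorization of entropy \cite{BCCPSV22}]\label{thm:block}
Let $\nu$ be an $s$-spectrally independent Ising measure on a graph of degree at most $\Delta$. Suppose that, under every conditioning, each free spin takes each value with probability at least $b>0$. There is $C=C(\Delta,b,s)\ge1$ such that for every partition $(U_a)_{a=1}^q$ of the vertices and every $\varphi\ge0$,
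\[
\Ent_\nu\varphi\le C\sum_{a=1}^q\nu(\Ent_{U_a}\varphi).
\]
\end{theorem}

The idea is to reveal the current state outside one colour class of the graph. The remaining spins are then independent, which restores submodularity. Theorem \ref{thm:block} shows that, on average over the colours, only a constant factor is lost.

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}, item \eqref{it:easy}]
Colour the graph greedily with $q=\Delta+1$ colours. Let $V_1,\ldots,V_q$ be the colour classes, and define
\[
g(S):=\frac1q\sum_{a=1}^qH\big(Y^{(S)}\mid X^{(S)},X^{(-V_a)}\big).
\]
The spins in $V_a$ are conditionally independent given $X^{(-V_a)}$. Hence the $a$th summand equals
\[
H\big(X^{(S)},Y^{(S)}\mid X^{(-V_a)}\big)-\sum_{j\in S\cap V_a}H\big(X^j\mid X^{(-V_a)}\big).
\]
This is a submodular function minus an additive one, so $g$ is submodular. Since conditioning reduces entropy, $g\le h_P$, with equality at $\dd$. By \eqref{eq:distance}, this gives the first inequality in \eqref{eq:compare}.

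For the second inequality, fix $S$ and a value of $X^{(S)}$, and let $\nu$ be the conditional law of $X^{(-S)}$. It is an Ising measure that satisfies the assumptions of Theorem \ref{thm:block} with
\[
b=\big(1+e^{2(\Delta+1)J_0}\big)^{-1},\qquad s=\frac{\chi_0}{4b(1-b)},
\]
because every conditional variance of a free spin is at least $4b(1-b)$. Apply the theorem with $U_a=V_a\setminus S$ to the function $\varphi_y(x)=\PP(Y^{(S)}=y\mid X=x)$. Summing over $y$ and averaging over $X^{(S)}$, we obtain
\[
I\big(Y^{(S)};X^{(-S)}\mid X^{(S)}\big)\le C\sum_{a=1}^qI\big(Y^{(S)};X^{(V_a\setminus S)}\mid X^{(S)},X^{(-V_a)}\big).
\]
With $K:=qC$ and $e(S):=H(Y^{(S)}\mid X)$, this reads
\[
h_P(S)-e(S)\le K\big(g(S)-e(S)\big).
\]
For a partition $(S_k)$, put $\tau:=\sum_ke(S_k)-e(\dd)$, which is non-negative by subadditivity of entropy. The functions $h_P$, $g$ and $e$ agree at $\dd$. Therefore
\begin{align*}
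\sum_kh_P(S_k)-h_P(\dd)&=\tau+\sum_k\big(h_P(S_k)-e(S_k)\big)\\
&\le K\Big(\tau+\sum_k\big(g(S_k)-e(S_k)\big)\Big)=K\Big(\sum_kg(S_k)-g(\dd)\Big),
\end{align*}
which completes the proof of \eqref{eq:compare}.

For the algorithm, let $G(S):=g(S)+g(\dd\setminus S)-g(\dd)$. This function is symmetric and submodular, and $G\le\D_P\le KG$. Put $\delta':=\delta/(Kd^2)$. With $\mathcal{O}(q)$ queries we compute a value $\widetilde G(S)$ within $\delta'$ of $G(S)$, and we reuse it whenever $S$ or its complement is needed again. Submodularity need only be checked for pairs $S\cup\{i\}$, $S\cup\{j\}$, and on such pairs the function $|S|(d-|S|)$ satisfies \eqref{eq:submod} with slack $2$. Hence
\[
\widetilde G(S)+2\delta'|S|(d-|S|)
\]
is symmetric and submodular. Queyranne's algorithm finds its minimizer $S$, which satisfies $G(S)\le\min G+d^2\delta'$, the minimum being over bipartitions. Thus $\D_P(S)\le K\D^*(P)+\delta$.
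\end{proof}

\subsection{Hardness under unbounded susceptibility}\label{subsec:hard}

We first show that a large susceptibility yields an approximate version of the shared bit of Section \ref{subsec:example}.

\begin{lemma}[A bit that can be read in four places]\label{lem:bit}
Suppose that $\sup_{\pi\in\cF}\lambda(\pi)=\infty$, and let $\eta\in(0,1/2)$. There are a measure $\mu\in\cF$ on a vertex set $W$, a partition $W=W_1\cup\cdots\cup W_4$ and a function $f:\{-1,+1\}^W\to\{-1,+1\}$ such that, for $X\sim\mu$,
\[
H(f(X))\ge\tfrac12,\qquad H\big(f(X)\mid X^{(W_k)}\big)\le\eta\quad\text{for }k=1,\ldots,4 .
\]
\end{lemma}

\begin{proof}
Let $X\sim\pi\in\cF$, and let $u$ be a unit eigenvector of the covariance matrix with eigenvalue $\lambda=\lambda(\pi)$. Assign each vertex independently and uniformly to one of four classes $A_1,\ldots,A_4$, and set
\[
M:=\sum_ju_j(X^j-\E X^j),\qquad M_k:=4\sum_{j\in A_k}u_j(X^j-\E X^j).
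\]
For fixed $k$, the variables $1-4\cdot\one_{\{j\in A_k\}}$ are independent with mean $0$ and variance $3$. So the average of $\E(M-M_k)^2$ over the assignment is $3\sum_ju_j^2\,\mathrm{Var}(X^j)\le3$. Fix an assignment for which $\sum_k\E(M-M_k)^2\le12$.

Let $\mu=\pi^{\otimes N}$, and let $W_k$ be the union of the $N$ copies of $A_k$. Let $\overline M$ and $\overline M_k$ be the sums of the $N$ copies of $M$ and of $M_k$, divided by $\sqrt{N\lambda}$. Then $\E(\overline M-\overline M_k)^2\le12/\lambda$. Take $f=\operatorname{sign}\overline M$, with $\operatorname{sign}0:=1$. As $N\to\infty$, $\overline M$ converges in law to a standard normal variable. For large $N$ we therefore have $H(f)\ge1/2$ and $\PP(|\overline M|\le\lambda^{-1/3})\le\lambda^{-1/3}$. By Chebyshev's inequality,
\[
\PP(f\ne\operatorname{sign}\overline M_k)\le\lambda^{-1/3}+\PP\big(|\overline M-\overline M_k|\ge\lambda^{-1/3}\big)\le13\lambda^{-1/3}.
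\]
Since $\overline M_k$ is a function of the spins in $W_k$, Fano's inequality gives the claim when $\lambda$ is large enough.
\end{proof}

We reduce from set splitting. An instance consists of a finite set $\mathcal{V}$ and a list of $m$ four-element subsets of $\mathcal{V}$, which we call hyperedges. A bipartition of $\mathcal{V}$ splits a hyperedge if both sides meet it. H\aa stad \cite{H01} proved that, for every $\varepsilon>0$, it is NP-hard to distinguish instances in which some bipartition splits all hyperedges from those in which no bipartition splits more than a fraction $7/8+\varepsilon$ of them. We take this fraction to be $9/10$. By repeating the list, we may assume that $m$ exceeds any given constant.

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}, item \eqref{it:hard}]
Fix $K$. Let $\eta>0$ be a small constant, and let $\mu$, $W$ and $f$ be given by Lemma \ref{lem:bit}.

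To disprove \eqref{eq:compare}, add one independent fair spin to $\mu$. Let $P$ multiply this spin by $f$ and leave the spins in $W$ unchanged. Then
\[
\D_P(W_1)\le\eta,\qquad\D_P(W\setminus W_1)\le\eta,\qquad\D_P(W)\ge\tfrac12 .
\]
If \eqref{eq:compare} held, the submodular function $G(S)=g(S)+g(\dd\setminus S)-g(\dd)$, which vanishes at $\emptyset$, would satisfy $1/2\le KG(W)\le K(G(W_1)+G(W\setminus W_1))\le2K\eta$. This is false for $\eta<1/(4K)$.

We now give the reduction, in four steps. Throughout, $\mu$, $W$ and $f$ are fixed and do not depend on the instance.

\medskip\noindent\emph{Step 1: the target.}
We introduce the following spins, and assign each of them to a block $B_v$, $v\in\mathcal{V}$.
\begin{itemize}
\item For each hyperedge $e$, there is a copy $W^e$ of $W$ with law $\mu$. Its four parts are assigned to the blocks of the four members of $e$. We call these the gadget spins, and write $f_e$ for $f$ evaluated on $W^e$.
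\item For each gadget spin $j$, there are two copy registers, placed in the same block as $j$.
\item For each $v\in\mathcal{V}$ and each hyperedge $e$, whether or not it contains $v$, there is an output register $o_{v,e}\in B_v$.
\item For each $v\in\mathcal{V}$, there is an anchor $a_v\in B_v$.
\end{itemize}
Registers and anchors are fair spins, and all gadgets, registers and anchors are independent. The joint law $\pi$ belongs to $\cF$, and the number $d$ of spins is polynomial in the size of the instance.

\medskip\noindent\emph{Step 2: the chain.}
Let $P_1$ be the deterministic move that multiplies both copy registers of each gadget spin $j$ by $x^j$, and multiplies each anchor $a_v$ by the product of all copy and output registers in $B_v$. Since copy registers come in pairs, this product is unchanged by the move, so $P_1$ is an involution. Let $P_2$ be the involution that multiplies each $o_{v,e}$ by $f_e$. Both moves fix the gadget spins, and the other spins are uniform given these. Hence both are $\pi$-reversible. Let $P_3=\Pi$ resample the whole state from $\pi$, and define
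\[
P:=w_1P_1+w_2P_2+w_3P_3,\qquad(w_1,w_2,w_3):=\Big(1-\frac1m-\frac1{m^2},\ \frac1m,\ \frac1{m^2}\Big).
\]
Then $P$ is $\pi$-reversible and has positive entries.

Let $\kappa\in\{1,2,3\}$ be the branch used in a step. It is independent of $X$, so
\[
\sum_kw_kh_{P_k}(S)=H(Y^{(S)}\mid X^{(S)},\kappa)\le h_P(S)\le\sum_kw_kh_{P_k}(S)+H(\kappa).
\]
Here $H(\kappa)\to0$ as $m\to\infty$. Also, $\D_{P_3}(S)=I(X^{(S)};X^{(-S)})\le m|W|\ln2$. Consequently, uniformly in $S$,
\begin{equation}\label{eq:mixture}
\D_P(S)=w_1\D_{P_1}(S)+\frac1m\D_{P_2}(S)+o(1),\qquad m\to\infty .
\end{equation}

\medskip\noindent\emph{Step 3: the gap.}
There is $c_0>0$, depending only on $\Delta$ and $J_0$, such that $H(X^j\mid X^{(-\{j\})})\ge c_0$ for every spin $j$. Note also that $h_{P_1}(\dd)=h_{P_2}(\dd)=0$.

Suppose first that the bipartition separates two spins of the same block. Under $P_1$, the anchor reads every register of its block, and each copy register reads its gadget spin. These relations connect the block. So some spin $r$ reads a spin $j$ on the other side. Given all spins of $X$ except $j$, the values $Y^r$ and $X^j$ determine each other. If $T$ is the side containing $r$, then under $P_1$,
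\[
\D_{P_1}(S)\ge h_{P_1}(T)\ge H\big(Y^r\mid X^{(-\{j\})}\big)=H\big(X^j\mid X^{(-\{j\})}\big)\ge c_0 .
\]

Suppose next that $S$ is a union of blocks, so that it corresponds to a bipartition of $\mathcal{V}$. Then $\D_{P_1}(S)=0$. Each side contains an output register for every hyperedge, and the gadgets are independent. Hence
\[
\D_{P_2}(S)=\sum_e\Big[H\big(f_e\mid X^{(W^e\cap S)}\big)+H\big(f_e\mid X^{(W^e\setminus S)}\big)\Big].
\]
By Lemma \ref{lem:bit}, a split hyperedge contributes at most $2\eta$, and any other hyperedge contributes at least $1/2$.

Put $c_1:=\min\{c_0/2,1/25\}$, which does not depend on $\eta$. For large $m$, \eqref{eq:mixture} gives $\D^*(P)\le3\eta$ if all hyperedges can be split, and $\D^*(P)\ge c_1$ if at most $9/10$ of them can be split. Choose $\eta$ with $(3K+1)\eta<c_1/2$. We can then distinguish the two cases by running a $K$-approximation algorithm with $\delta=\eta$ and evaluating $\D_P$ at its output. It remains to show that the queries can be answered in polynomial time.

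\medskip\noindent\emph{Step 4: answering the queries.}
Let $\zeta^j:=X^jY^j$ be the increment of spin $j$. For $S\subseteq A$,
\begin{equation}\label{eq:query}
H(Y^{(S)}\mid X^{(A)})=H(\zeta^{(S)}\mid X^{(A)})=-\E\ln\big(w_1L_1+w_2L_2+w_3L_3\big),
\end{equation}
where $L_k$ is the conditional probability under $P_k$ of the observed $\zeta^{(S)}$ given the observed $X^{(A)}$. Divide the variables $(X,\zeta)$ into groups as follows.
\begin{itemize}
\item The group of a hyperedge $e$ contains the states and increments of the spins in $W^e$, the increments of their copy registers, and the increments of $o_{v,e}$ for all $v$.
\item The group of $v\in\mathcal{V}$ contains the states of the registers and of the anchor in $B_v$, and the increment of $a_v$.
\end{itemize}
The groups are independent under each $P_k$. For $P_1$ and $P_2$, this is because the increments in a group are functions of the states in that group. For $P_3$, it is because the gadgets are resampled independently, while the increments of registers and anchors are fair spins independent of everything else. Thus each $L_k$ is a product of one factor per group.

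In the group of $v$, each factor is $0$, $1/2$ or $1$. For a given query, it depends only on the increment of $a_v$ and on the product of the registers in $B_v$. In the group of $e$, the factors depend only on a bounded number of variables and on whether the observed output increments are all $+1$, all $-1$, or neither. Each of them is a power of $1/2$ times an element of a finite set $\Lambda$ that depends only on $\mu$ and $f$. So, under each branch, the joint law of the three factors of any group can be computed in polynomial time.

We represent a product of such factors by the exponents of $1/2$ and of the elements of $\Lambda$. There are boundedly many exponents and each is $\mathcal{O}(d)$, so the triple of partial products has polynomially many possible representations. Convolving over the groups one at a time gives the law of $(L_1,L_2,L_3)$ under each branch. Every non-zero $L_k$ is at least $e^{-\mathcal{O}(d)}$. Hence \eqref{eq:query} can be evaluated in time polynomial in $d$ and in the number of digits requested.
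\end{proof}

\subsection{Sharp thresholds for the ferromagnetic Ising model}\label{subsec:ferro}

We finish with the ferromagnet without external field, for which $J_{ij}=\beta\ge0$ and $\theta_i=0$. Let $\beta_c(\mathbb{Z}^k)$ denote its critical inverse temperature on $\mathbb{Z}^k$.

\begin{corollary}[Computational phase transition]\label{cor:ferro}
Let $\cF$ consist of the ferromagnets at inverse temperature $\beta$ on the graphs of one of the following classes, and let $\beta_*$ be the corresponding threshold.
\begin{enumerate}
\item\label{it:degree} (Bounded degree) All graphs of maximum degree at most $\Delta\ge3$, with $\tanh\beta_*=1/(\Delta-1)$.
\item\label{it:lattice} (Lattices) All finite subgraphs of $\mathbb{Z}^k$, $k\ge2$, with $\beta_*=\beta_c(\mathbb{Z}^k)$.
\end{enumerate}
If $\beta<\beta_*$, then $\cF$ has a $K$-approximation algorithm for some constant $K$. If $\beta\ge\beta_*$, then it has no deterministic one for any $K$, unless $\mathrm{P}=\mathrm{NP}$.
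\end{corollary}

\begin{proof}
In both cases $\cF$ is a bounded family. Under any conditioning, the covariance of two spins is non-negative by the FKG inequality \cite{FV17}. By the inequality of Ding, Song and Sun \cite{DSS23}, it is at most the unconditioned correlation $\E[X^iX^j]$. The largest eigenvalue of a non-negative matrix is monotone in its entries, so $\chi(\pi)=\lambda(\pi)$. This eigenvalue lies between the average and the maximum of the row sums $\sum_j\E[X^iX^j]$. By Theorem \ref{thm:dichotomy}, it remains to decide whether these sums are bounded.

Consider item \eqref{it:degree}, and put $t=\tanh\beta$. By Fisher's bound \cite{F67}, $\E[X^iX^j]$ is at most the sum of $t^{|\gamma|}$ over self-avoiding paths $\gamma$ from $i$ to $j$. The row sums are thus at most $1+\sum_{l\ge1}\Delta(\Delta-1)^{l-1}t^l$, which is finite when $(\Delta-1)t<1$. In the other direction, Griffiths' inequality \cite{FV17} gives $\E[X^iX^j]\ge t^{\mathrm{dist}(i,j)}$. If $(\Delta-1)t\ge1$, then on a $\Delta$-regular graph of girth greater than $2r$ every row sum is at least $r$. Such graphs exist for every $r$.

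For item \eqref{it:lattice}, we use the fact that the sum $\sum_{j\in\mathbb{Z}^k}\E[X^0X^j]$, in the infinite-volume measure with free boundary conditions, is finite if and only if $\beta<\beta_c(\mathbb{Z}^k)$ \cite{ABF87,DT16}. By Griffiths' inequality, this sum bounds the row sums on every finite subgraph, and it is the increasing limit of the central row sums on growing boxes. If it is infinite, the same monotonicity shows that every vertex far from the boundary of a box has a large row sum. The average row sum over a box then tends to infinity with the size of the box.
\end{proof}

\end{document}
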